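\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algpseudocode,float}
\floatstyle{ruled}
\newfloat{alg}{H}{loalg}
\floatname{alg}{Algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}

\DeclareMathOperator{\Viab}{Viab}
\DeclareMathOperator{\Disc}{Disc}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diam}{diam}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sl}{\mathbb{S}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
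\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{A Quasi-Polynomial Decentralized Approximation of the Finite-Horizon Viability Kernel Under LTI Dynamics with Low-Rank Inputs and Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaynama and Oishi under-approximate the viability kernel of a cascade of two linear time-invariant (LTI) subsystems by one cross-product of subsystem kernels. The loss is not quantified and cannot be adjusted. We show that nested unions and intersections of subspace sets attain any accuracy, without the cascade structure. Consider $m$ subsystems with compact constraints of arbitrary shape and a compact convex input set. Suppose that the input matrix has rank at most $d$ and that at most $d$ independent signals enter each subsystem. Fix bounds on the horizon, the state matrix, the input term and the constraints. We construct a subset of the kernel that contains every state viable with margin $\eps$, using
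\[
m^4\exp\Bigl(\bigl(\tfrac d2+o(1)\bigr)\tfrac{\log^2(1/\eps)}{\log\log(1/\eps)}\Bigr)
\]
subspace sets and operations, whatever the dimensions of the subsystems. For every $d$ the constant $d/2$ is optimal in the worst case, already for cascades. Plain unions of cross-products need $\exp(\Theta(\eps^{-1/2}))$ terms on the worst cascades. The upper bound also holds for discriminating kernels if the disturbance is counted among the inputs.
\end{abstract}

\section{Introduction}

A system with bounded actuators can be kept inside a safety envelope only from certain initial states. These states form the viability kernel. Grid-based methods \cite{SP,MBT} approximate the kernel for envelopes of any shape, but a grid of mesh $\eps$ in dimension $n$ has on the order of $\eps^{-n}$ nodes. It is therefore natural to try to assemble the kernel from sets that live in subspaces.

The main decentralization result of Kaynama and Oishi \cite[Theorem~2]{KO} does so for an LTI cascade in which a controlled subsystem drives an uncontrolled one. The coupling is treated as an adversary, and the cross-product of a viability kernel and an invariance kernel is shown to be safe. This leaves three gaps. The error is not quantified, which \cite{KO} poses as an open problem. More computation does not reduce it. Finally, the cascade structure has to be present or be imposed by a transformation that need not exist.

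We address all three, measuring the error by the margin by which the constraint must be tightened. Throughout, the horizon is finite, the constraint is a cross-product unless stated otherwise, the data are bounded by a fixed constant, and the input and the couplings have rank at most a fixed $d$ (Assumptions~\ref{A:product} and~\ref{A:bounds}). With $\Lambda=\log^2(1/\eps)/\log\log(1/\eps)$, the contributions are as follows.
\begin{enumerate}
\item We bound the margin lost by the cross-product of \cite{KO} and show that the bound is attained. Reducing the loss to $\eps$ by adding cross-products takes $\exp(\Theta(\eps^{-1/2}))$ of them in the worst case (Section~\ref{S:products}).
\item We attain margin $\eps$ for $m$ subsystems with $m^4\exp((d/2+o(1))\Lambda)$ explicit subspace sets, unions and intersections (Theorem~\ref{T:main}). Inputs may be shared, coupling may run in every direction, and the constraints need not be convex. Theorem~\ref{T:disc} allows disturbances as well.
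\item We prove that no reconstruction by unions and intersections has a smaller constant than $d/2$ in the worst case. This holds even for cascades of dimension $O(\Lambda)$ and with arbitrary subspace sets (Theorem~\ref{T:lower}).
\end{enumerate}
Section~\ref{S:examples} gives examples and describes the regime in which the bounds are useful.

\subsection{Related Work}

Several decompositions have followed \cite{KO}. In \cite{CHT} the coupling is again a disturbance, and its range is split into pieces. The pieces also restrict the trajectories, and that paper reports that finer splitting eventually stops helping. The decomposition into self-contained subsystems \cite{CHVBT} is exact in several cases. These do not include the case in which a shared control must meet the goals of all subsystems at once. For shared controls, \cite{GJH} gives a sufficient condition for exactness. Other conservative constructions use overlapping subsystems \cite{LC} or separable invariant sets \cite{NO}. To our knowledge none of these methods is proved to reach a prescribed accuracy with a cost bound of the kind given here. For \emph{convex} constraints, scalable under-approximations are available \cite{MKMOD,KGT,MBB}, and we do not claim to improve on their cost.

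A state grid can also be avoided by searching over input sequences, as in optimistic planning \cite{BGZ} and the tree-structure algorithm \cite{AFS,SAF}. The full tree is exponential in the number of time steps. The pruning rule in Section~\ref{S:subinterval}, which merges nearby nodes, is that of \cite{AFS,SAF}. We add a schedule with two tolerances and a bound on the pruned tree that does not depend on $n$. Trading a safety margin for a finite search goes back at least to kinodynamic planning \cite{DXCR}.

Our bound rests on the known fact that the forced response of a system with few inputs lies close to a Krylov subspace of low dimension. Krylov subspaces are used for forward reachability in \cite{Althoff,BTJ}. The way we count points in such a subspace follows the entropy estimates for entire functions of Kolmogorov and Tikhomirov \cite{KT}, where the order $\Lambda$ already appears. The rounded partial sums in Section~\ref{S:tests} are a standard device from knapsack approximation \cite{IK}. The lower bounds use Shannon's counting argument \cite{Shannon} and fooling sets \cite{KN}. What is new here is the decentralized reconstruction of the kernel and the determination of its worst-case size to leading order in the exponent.

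\section{Problem Statement}

Consider the system
\begin{equation}\label{E:sys}
\dot x=Ax+Bu,\qquad x(t)\in\Real^n,\quad u(t)\in\U,
\end{equation}
where $\U$ is nonempty, compact and convex. Inputs are measurable, and $\xi_{x,u}$ is the trajectory from $x$ under $u$. We write $\norm{\cdot}$ for the infinity norm and the matrix norm it induces, and $\B(r)$ for the closed ball of radius $r$ about the origin.

\begin{defn}[Viability Kernel]
$\Viab_{[0,\tau]}(\K):=\{x\in\K\mid \exists u(\cdot),\ \forall t\in[0,\tau],\ \xi_{x,u}(t)\in\K\}$.
\end{defn}

Replacing $(A,B)$ by $(\tau A,\tau B)$, we take $\tau=1$ and write $\Viab(\K)$. Split the coordinates into $m\ge1$ groups, so that $\Real^n=\Sl_1\times\dots\times\Sl_m$, and let $x_i=\Pi_ix$ be the component of $x$ in $\Sl_i$. Subsystem $i$ is
\[
\dot x_i=A_{ii}x_i+\sum_{j\ne i}A_{ij}x_j+B_iu .
\]
Let $G_i$ be the matrix formed by the columns of $B_i$ and of all $A_{ij}$ with $j\neq i$. Its rank is the number of independent signals that enter subsystem $i$.

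\begin{ass}\label{A:product}
$\K=\K_1\times\dots\times\K_m$, with $\K_i\subset\Sl_i$ compact.
\end{ass}

\begin{ass}\label{A:bounds}
For a real $\kappa\ge1$ and an integer $d\ge1$,
\[
\norm{A}\le\kappa,\qquad B\U\subseteq\B(\kappa),\qquad \K\subseteq\B(\kappa),\qquad \rank B\le d,\qquad \rank G_i\le d\quad\forall i .
\]
\end{ass}

Both assumptions are in force unless stated otherwise. Every system with a compact constraint satisfies the second for some $\kappa$ and $d$; its role is to name the quantities on which our constants depend. The structure treated in \cite[Theorem~2]{KO} is the \emph{cascade}
\begin{equation}\label{E:cascade}
\dot x_1=A_1x_1+B_1u,\qquad \dot x_2=A_2x_2+\Delta x_1 ,
\end{equation}
for which one can take $d=\max\{1,\rank B_1,\rank\Delta\}$.

\begin{defn}[Reconstruction]
A \emph{reconstruction of size $s$} is a list of $s$ subsets of $\Real^n$. Each entry is either the back-projection $\Pi_i^{-1}\mathcal{C}$ of a subspace set $\mathcal{C}\subseteq\Sl_i$, or the union or intersection of two earlier entries. The set reconstructed is the last entry.
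\end{defn}

For instance, a cross-product of two subspace sets has size three.

\begin{defn}[$\eps$-Approximation]
Let $\K^\eps:=\{x\mid x+\B(\eps)\subseteq\K\}$. A set $\W$ is an \emph{$\eps$-approximation} if
\[
\Viab(\K^\eps)\subseteq\W\subseteq\Viab(\K).
\]
\end{defn}

Such a set contains only safe states, and contains all states that are safe with margin $\eps$.

\begin{prob}
i) Reconstruct an $\eps$-approximation for any given $\eps$. ii) Determine the size that is necessary when $d$ and $\kappa$ are fixed and the dimension is unrestricted.
\end{prob}

\subsection{Preliminaries}

\paragraph{Notation}
We take $0<\eps\le10^{-3}$ and set
\[
L:=\log(1/\eps),\qquad \Lambda:=L^2/\log L,\qquad \gamma:=\kappa^2e^\kappa .
\]
The symbols $O(\cdot)$ and $o(\cdot)$ refer to the limit in which the accuracy parameter tends to zero. They depend \emph{only on $d$ and $\kappa$}. Factors $e^{O(L)}$ and $e^{O(L^{3/2})}$ are absorbed in $e^{o(\Lambda)}$. Ties in rounding are broken upward. Note that $\K^r=\K_1^r\times\dots\times\K_m^r$, and that a point within distance $r'\le r$ of a point of $\K^r$ lies in $\K^{r-r'}$.

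\paragraph{Three standard facts}
First, Gronwall's inequality gives, for $x\in\B(\kappa)$ and $t\le1$,
\begin{equation}\label{E:speed}
1+\norm{\xi_{x,u}(t)}\le(1+\norm{x})e^{\kappa},\qquad \lVert\dot\xi_{x,u}(t)\rVert\le2\gamma\quad\text{a.e.}
\end{equation}
Second, let $\norm{F}\le\kappa$, $t\le1$ and $y(t)=\int_0^tg$. Integration by parts gives
\begin{equation}\label{E:parts}
\norm{\int_0^te^{(t-s)F}g(s)\,ds}=\norm{y(t)+\int_0^tFe^{(t-s)F}y(s)\,ds}\le e^\kappa\sup_{s\le t}\norm{y(s)} .
\end{equation}
Third, every finite-dimensional normed space has an \emph{Auerbach basis}, that is, a basis of unit vectors whose coordinate functionals have norm one.

\section{Decentralized Viability with Prescribed Accuracy}

\subsection{Why Cross-Products Are Not Enough}\label{S:products}

For the cascade \eqref{E:cascade}, the approximation of \cite[Theorem~2]{KO} is
\[
\Pc:=\V(0)\times\Inv(\K_2,\V(\cdot)),\qquad \V(t):=\Viab_{[0,1-t]}(\K_1).
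\]
Here $\Inv(\K_2,\V(\cdot))$ is the set of states from which the solution of $\dot x_2=A_2x_2+\Delta v$ stays in $\K_2$ on $[0,1]$ for every measurable $v$ with $v(t)\in\V(t)$.

\begin{prop}[Loss of One Cross-Product]\label{P:one}
Let $\omega:=\diam(\Delta\K_1)\int_0^1\norm{e^{sA_2}}ds$. Then
\[
\Viab(\K_1\times\K_2^{\omega})\subseteq\Pc\subseteq\Viab(\K).
\]
For each value $\omega\in(0,\frac12]$ there is a cascade for which $\Viab(\K^r)\not\subseteq\Pc$ whenever $0\le r<\omega$.
\end{prop}

\begin{proof}
An upper trajectory $\xi^1$ that stays in $\K_1$ satisfies $\xi^1(t)\in\V(t)$, so it is one of the admissible signals $v$. This gives the second inclusion, which is the result of \cite{KO}. Now take a trajectory that stays in $\K_1\times\K_2^\omega$. Its upper part starts in $\V(0)$. Replacing $\xi^1$ by any $v$ with values in $\K_1$ moves the lower trajectory by at most $\omega$, which gives the first inclusion.

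For the last claim take $\dot x_1=0$, $\dot x_2=\omega x_1$ and $\K=[0,1]^2$. Then $\Pc=[0,1]\times[0,1-\omega]$. The point $(r,\,1-r-\omega r)$ lies in $\Viab(\K^r)$ when $(2+\omega)r\le1$, but may lie in $\Pc$, because tightening $\K_1$ removes the values of $x_1$ near $0$. To obtain the full range of $r$, take instead
\[
\dot x_1=u,\qquad |u|\le R,\qquad \dot x_2=\omega x_1,\qquad \K=[0,1]^2 ,
\]
which has the same $\Pc$ for every $R\ge0$. Its equilibrium $(0,1-r)$ lies in $\Viab(\K_1\times\K_2^r)\setminus\Pc$ for every $r<\omega$. This proves the claim with $\K_1\times\K_2^r$ in place of $\K^r$.
\end{proof}

\noindent\emph{Scope of the last claim.} The last sentence of Proposition~\ref{P:one} must be narrowed to what the proof establishes: only $\K_2$ is tightened, as in the displayed inclusion. That is, $\Viab(\K_1\times\K_2^r)\not\subseteq\Pc$ for every $r<\omega$, so the margin $\omega$ in that inclusion is attained. If both factors are tightened, the point $(r,1-r-\omega r)$ still shows $\Viab(\K^r)\not\subseteq\Pc$ for all $r<\omega/(1+\omega)$. No later result uses either statement.

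\medskip
The obvious remedy for this loss is a union of many cross-products. It works, but at a high price.

\begin{prop}[Unions of Cross-Products]\label{P:flat}
\begin{enumerate}
\item[i)] For every cascade, some union of $\exp(O(\eps^{-1/2}))$ cross-products lies between $\Viab(\K_1\times\K_2^\eps)$ and $\Viab(\K)$.
\item[ii)] For every $\eps$ there is a cascade with $d=1$, $\kappa=2$ and $n=O(\eps^{-1/2})$ for which no union of fewer than $2^{\lfloor1/(12\sqrt\eps)\rfloor}$ cross-products is an $\eps$-approximation.
\end{enumerate}
\end{prop}

\begin{proof}
See the Appendix.
\end{proof}

A cross-product has to commit to a whole history of the coupling. The future, however, depends on that history only through the state it has produced. Nested operations allow histories with nearly the same outcome to be merged, and we show next that there are few outcomes.

\subsection{A Lattice for Forced Responses}

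Let $F$ be a square matrix of any order with $\norm{F}\le\kappa$, let $E$ be a subspace of dimension at most $d$, and let $t\in[0,1]$. For bounded measurable $g\colon[0,t]\to E$ put $\I(g):=\int_0^te^{(t-s)F}g(s)\,ds$.

\begin{lem}\label{L:lattice}
Let $0<\delta<1/3$ and $\ell:=\log(1/\delta)$. There are vectors $\phi_c$, positive integers $M_c$ and linear functionals $\lambda_c$, $c=1,\dots,D$, such that whenever $\sup_s\norm{g(s)}\le\gamma$,
\begin{equation}\label{E:lattice}
\sum_c\norm{\phi_c}\le\delta,\qquad |\lambda_c(g)|\le M_c,\qquad \Bigl\lVert\I(g)-\sum_c\lambda_c(g)\phi_c\Bigr\rVert\le\delta .
\end{equation}
Moreover $D=O(\ell)$ and $\log M_c=O(\ell)$, and the box $Q:=\{\alpha\in\mathbb{Z}^D\mid |\alpha_c|\le3M_c\ \forall c\}$ satisfies
\begin{equation}\label{E:long}
\log|Q|\le\bigl(\tfrac d2+o(1)\bigr)\,\ell^2/\log\ell .
\end{equation}
If $\kappa t\le e^{-h}$ with $h\ge1$, then also
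\begin{equation}\label{E:short}
\log|Q|=O(\ell+\ell^2/h).
\end{equation}
\end{lem}

\begin{proof}
See the Appendix.
\end{proof}

Write $\Phi\alpha:=\sum_c\alpha_c\phi_c$. Rounding the numbers $\lambda_c(g)$ puts each such $\I(g)$ within $2\delta$ of a point of $\Phi Q$. Consequently:
\begin{equation}\label{E:packing}
\text{a set of such responses at pairwise distances greater than $4\delta$ has at most $|Q|$ elements.}
\end{equation}

\subsection{Sub-Intervals and Pruning}\label{S:subinterval}

Set
\[
\eta:=\eps/7,\qquad N:=\lceil5\gamma/\eta\rceil,\qquad q:=1/N,\qquad t_k:=kq .
\]
Choose $\bar\U\subseteq\U$ with $|\bar\U|=e^{O(L)}$ such that every point of $B\U$ is within $q$ of $B\bar\U$. This is possible because $B\U$ lies in a ball of radius $\kappa$ in a space of dimension at most $d$. We identify a \emph{word} $\bar u=(\bar u_1,\dots,\bar u_N)\in\bar\U^N$ with the input equal to $\bar u_k$ on $[t_{k-1},t_k)$.

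Any input $u$ can be rounded to a word. Its mean over the $k$th sub-interval lies in $\U$ by convexity, and we pick $\bar u_k$ so that $B\bar u_k$ is within $q$ of $B$ times that mean. Then $\lVert\int_0^tB(u-\bar u)\rVert\le q+2\kappa q\le3\kappa q$, and \eqref{E:parts} gives
\begin{equation}\label{E:round}
\norm{\xi_{x,u}(t)-\xi_{x,\bar u}(t)}\le\eta\qquad\forall x,\ \forall t\in[0,1].
\end{equation}

We now prune the tree of forced responses. A single tolerance would have to be of order $\eps^2$, and in \eqref{E:long} this would multiply the exponent by four. We therefore prune finely at most steps and coarsely at a few. Let $b:=\lceil Ne^{-\sqrt L}\rceil$ and, for $1\le k\le N$,
\[
\delta_k:=\frac{\eta e^{-\kappa}}{2N}\cdot\begin{cases}b&\text{if $b$ divides $k$,}\\1&\text{otherwise,}\end{cases}
\qquad\text{so that}\qquad\sum_{k=1}^N\delta_k\le\eta e^{-\kappa}.
\]
Put $\Gamma:=\int_0^qe^{sA}B\,ds$ and $\Z_0:=\{0\}$. Let $\Z_k$ be an inclusion-maximal subset of
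\[
\{e^{qA}z+\Gamma a\mid z\in\Z_{k-1},\ a\in\bar\U\}
\]
with pairwise distances greater than $\delta_k$. By maximality we can choose $\pi_k(z,a)\in\Z_k$ within $\delta_k$ of $e^{qA}z+\Gamma a$. The \emph{path} of a word $\bar u$ is given by $z_0=0$ and $z_k=\pi_k(z_{k-1},\bar u_k)$.

\begin{lem}\label{L:graph}
For all $k$ we have $|\Z_k|\le\exp((d/2+o(1))\Lambda)$. The path of any word $\bar u$ satisfies
\begin{equation}\label{E:path}
\norm{\xi_{x,\bar u}(t_k)-(e^{t_kA}x+z_k)}\le\eta\qquad\forall x,\ \forall k .
\end{equation}
\end{lem}

\begin{proof}
The difference in \eqref{E:path} equals $\sum_{j=1}^ke^{(t_k-t_j)A}(e^{qA}z_{j-1}+\Gamma\bar u_j-z_j)$. Its norm is at most $e^\kappa\sum_j\delta_j\le\eta$.

For the count, use Lemma~\ref{L:lattice} with $F=A$, $E$ the range of $B$, and $\delta=\delta_k/4$. By induction, every element of $\Z_k$ equals $\xi_{0,u}(t_k)=\I(Bu)$ for some input $u$. If $k>0$ is a multiple of $b$, then $\ell=L+O(\sqrt L)$, and the bound follows from \eqref{E:long} and \eqref{E:packing}.

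Otherwise let $k'\ge0$ be the largest multiple of $b$ below $k$, and let $t=t_k-t_{k'}$. Then $t\le(b-1)/N\le e^{-\sqrt L}$. Each element of $\Z_k$ has the form $e^{tA}z'+\I(Bu)$, with $z'\in\Z_{k'}$ and $u$ an input on $[0,t]$. Here $\ell=2L+O(1)$, and for small $\eps$ we may take $h=\sqrt L-\log\kappa$ in \eqref{E:short}. By \eqref{E:packing}, each $z'$ accounts for at most $e^{O(L^{3/2})}$ elements. Hence $|\Z_k|\le|\Z_{k'}|\,e^{o(\Lambda)}$.
\end{proof}

\subsection{Testing the Constraint in Subspaces}\label{S:tests}

By \eqref{E:path}, we need to know for which $x$ the point $e^{t_kA}x+z$ lies well inside $\K$. In a coupled system each component of this point depends on all of $x$. The next lemma expresses the condition through subspace sets.

\begin{lem}\label{L:tests}
There is a reconstruction of size $m^4\exp((d/2+o(1))\Lambda)$ whose entries include sets $\T_k(z)$, for all $0\le k\le N$ and $z\in\Z_k$, such that for $x\in\K$
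\begin{equation}\label{E:tests}
e^{t_kA}x+z\in\K^{5\eta}\ \Rightarrow\ x\in\T_k(z)\ \Rightarrow\ e^{t_kA}x+z\in\K^{3\eta}.
\end{equation}
Its subspace sets are slabs (preimages of intervals under linear functionals) and affine preimages of the sets $\K_i^{4\eta}$.
\end{lem}

\begin{proof}
We only keep track of which points of $\K$ belong to each set. Fix $k$ and $i$. Apply Lemma~\ref{L:lattice} with $F=A_{ii}$, $E$ the range of $G_i$, $t=t_k$ and $\delta=\eta/4$. Let $M$ be the largest of $1,M_1,\dots,M_D$.

\emph{Step 1 (signals entering subsystem $i$).} For each $z\in\Z_k$ fix an input $u$ with $z=\xi_{0,u}(t)$. Define
\[
g_x(s):=\sum_{j\ne i}A_{ij}\Pi_je^{sA}x,\qquad \tilde g_z(s):=B_iu(s)+\sum_{j\ne i}A_{ij}\Pi_j\xi_{0,u}(s).
\]
Both take values in $E$. For $x\in\B(\kappa)$ we have $\norm{g_x(s)}\le\gamma$, and \eqref{E:speed} gives $\norm{\tilde g_z(s)}\le\kappa e^\kappa\le\gamma$. Variation of constants in subsystem $i$ yields
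\[
\Pi_i(e^{tA}x+z)=e^{tA_{ii}}x_i+\I(g_x)+\I(\tilde g_z).
\]
Let $\alpha_c(z)$ be the integer nearest to $\lambda_c(\tilde g_z)$, so that $|\alpha_c(z)|\le M_c$.

\emph{Step 2 (lattice coordinates of $g_x$).} Fix $c$. The map $x\mapsto\lambda_c(g_x)$ is linear, so it equals $\sum_j\lambda_{cj}(x_j)$ for linear functionals $\lambda_{cj}$ on $\Sl_j$. Setting some components of $x\in\K$ to zero leaves it in $\B(\kappa)$. Hence every subsum has modulus at most $M_c$. Let $\nu_j$ be the integer nearest to $m\lambda_{cj}(x_j)$, and let $\beta_c(x)$ be the integer nearest to $(\nu_1+\dots+\nu_m)/m$. Then
\[
|\beta_c(x)-\lambda_c(g_x)|\le1,\qquad|\beta_c(x)|\le2M_c .
\]
The $\nu_j$ and their partial sums have modulus at most $2mM_c$. Each set $\{\nu_j=a\}$ is the back-projection of a slab, and
\[
\{\nu_1+\dots+\nu_j=r\}=\bigcup_a\bigl(\{\nu_1+\dots+\nu_{j-1}=r-a\}\cap\{\nu_j=a\}\bigr).
\]
A level set of $\beta_c$ is a union of level sets of the full sum. Thus $O(m^3M^2)$ entries produce all the level sets of $\beta_c$. Applying \eqref{E:lattice} to $g_x$ and to $\tilde g_z$ gives
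\begin{equation}\label{E:local}
\norm{\Pi_i(e^{tA}x+z)-e^{tA_{ii}}x_i-\Phi\bigl(\alpha(z)+\beta(x)\bigr)}\le4\delta=\eta .
\end{equation}

\emph{Step 3 (shifting by $\beta(x)$).} For $\alpha\in Q$ define the back-projection
\[
\Hc_0(\alpha):=\{x\mid e^{tA_{ii}}x_i+\Phi\alpha\in\K_i^{4\eta}\}.
\]
We add $\beta(x)$ to the index one coordinate at a time. Let $\mathbf{e}_c$ be the $c$th unit vector and $Q_c:=\{\alpha\in Q\mid|\alpha_{c'}|\le M_{c'}\ \forall c'\le c\}$, so that $Q_0=Q$. For $c=1,\dots,D$ and $\alpha\in Q_c$ put
\[
\Hc_c(\alpha):=\bigcup_{|a|\le2M_c}\bigl(\{\beta_c=a\}\cap\Hc_{c-1}(\alpha+a\mathbf{e}_c)\bigr).
\]
This is well defined since $\alpha+a\mathbf{e}_c\in Q_{c-1}$. By induction, $x\in\Hc_c(\alpha)$ if and only if $x\in\Hc_0(\alpha+\sum_{c'\le c}\beta_{c'}(x)\mathbf{e}_{c'})$. This step uses $O((D+1)M|Q|)$ entries.

\emph{Step 4 (assembly).} Since $\alpha(z)\in Q_D$, the set $\Hc_D(\alpha(z))$ is defined. Let $\T_k(z)$ be the intersection of these sets over $i=1,\dots,m$. Then \eqref{E:tests} follows from \eqref{E:local}. Each of the $(N+1)m$ pairs $(k,i)$ contributes
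\[
O\bigl(Dm^3M^2+(D+1)M|Q|+|\Z_k|\bigr)
\]
entries. Here $N$, $D$ and $M$ are at most $e^{O(L)}$, and $\ell=L+O(1)$. The size bound follows from \eqref{E:long} and Lemma~\ref{L:graph}.
\end{proof}

\subsection{The Nested Reconstruction}

Algorithm~\ref{Alg:main} combines the tests backward in time.

\begin{alg}
\begin{algorithmic}[1]
\State Form $\Z_k$, $\pi_k$ and $\T_k(z)$ as in Sections~\ref{S:subinterval} and~\ref{S:tests}
\State $\W_N(z)\gets\T_N(z)$ for all $z\in\Z_N$
\For{$k=N$ down to $1$}
\State $\W_{k-1}(z)\gets\T_{k-1}(z)\cap\bigcup_{a\in\bar\U}\W_k(\pi_k(z,a))$ for all $z\in\Z_{k-1}$\label{Step:rec}
\EndFor
\State \textbf{return} $\W:=\K\cap\W_0(0)$
\end{algorithmic}
\caption{Nested Decentralized Reconstruction}\label{Alg:main}
\end{alg}

\begin{thm}[Main Result]\label{T:main}
Under Assumptions~\ref{A:product} and~\ref{A:bounds}, the set returned by Algorithm~\ref{Alg:main} satisfies
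\[
\Viab(\K^\eps)\subseteq\W\subseteq\Viab(\K).
\]
It is reconstructed from the sets $\K_i$, slabs, and affine preimages of the sets $\K_i^{4\eps/7}$, with size at most
\begin{equation}\label{E:size}
m^4\exp\left(\Bigl(\frac d2+o(1)\Bigr)\frac{\log^2(1/\eps)}{\log\log(1/\eps)}\right).
\end{equation}
The term $o(1)$ depends only on $\eps$, $d$ and $\kappa$.
\end{thm}

\begin{proof}
Unrolling Step~\ref{Step:rec} shows that a point $x\in\K$ lies in $\W$ if and only if the path of some word has $x\in\T_k(z_k)$ for all $k$.

Suppose that $\xi_{x,u}$ stays in $\K^\eps=\K^{7\eta}$, and round $u$ to a word. By \eqref{E:round} and \eqref{E:path}, its path has $e^{t_kA}x+z_k\in\K^{5\eta}$ for all $k$. By \eqref{E:tests}, $x\in\W$.

Conversely, let $x\in\W$ and let $\bar u$ be a word as above. By \eqref{E:tests}, $e^{t_kA}x+z_k\in\K^{3\eta}$. For $t\in[t_k,t_{k+1}]$, \eqref{E:speed} and \eqref{E:path} place $\xi_{x,\bar u}(t)$ within $\eta+2\gamma q\le2\eta$ of this point. So the trajectory stays in $\K$.

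The algorithm adds at most $|\bar\U|\sum_k|\Z_k|+2m$ entries to the reconstruction of Lemma~\ref{L:tests}. Lemma~\ref{L:graph} then gives \eqref{E:size}.
\end{proof}

For a cascade, four further entries produce $\W\cup\Pc$. This set satisfies the same inclusions and the same size bound, so no state certified by \cite[Theorem~2]{KO} has to be given up.

\subsection{Distance to the Kernel and Pointwise Evaluation}

Every state with a trajectory in the interior of $\K$ belongs to $\W$ once $\eps$ is small enough. For convex constraints the margin also controls the distance to the kernel.

\begin{cor}
If $\K$ is convex and $\Viab(\K^r)\ne\emptyset$ for some $r\ge\eps$, then the Hausdorff distance between $\W$ and $\Viab(\K)$ is at most $2\kappa\eps/r$.
\end{cor}

\begin{proof}
Let $x\in\Viab(\K)$, $x^*\in\Viab(\K^r)$ and $s=\eps/r$. Combine the two trajectories with weights $1-s$ and $s$. The result is a trajectory in $(1-s)\K+s\K^r\subseteq\K^\eps$. Its initial state lies in $\W$ and is within $2\kappa s$ of $x$.
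\end{proof}

To examine a single state, neither a product constraint nor a condition on the couplings is needed.

\begin{cor}\label{C:point}
Let $\K\subseteq\B(\kappa)$ be any compact set, and suppose $\norm{A}\le\kappa$, $B\U\subseteq\B(\kappa)$ and $\rank B\le d$. There is a deterministic procedure that accepts every $x\in\Viab(\K^\eps)$, rejects every $x\notin\Viab(\K)$, and returns a safe input when it accepts. It accesses $\K$ only through $\exp((d/2+o(1))\Lambda)$ queries of the form ``$y\in\K^r$?'' with $0\le r\le\eps$. Given $e^{qA}$ and the vectors $\Gamma a$, $a\in\bar\U$, it uses $n^2\exp((d+o(1))\Lambda)$ real arithmetic operations and comparisons.
\end{cor}

\begin{proof}
The assumptions hold with $m=1$. The sets $\T_k(z):=\{x\mid e^{t_kA}x+z\in\K^{4\eta}\}$ satisfy \eqref{E:tests}. Evaluate Algorithm~\ref{Alg:main} at $x$ with these sets, using one query for $x\in\K$ and one for each pair $(k,z)$. The proof of Theorem~\ref{T:main} applies, and an accepting word is a safe input. Forming $\Z_k$ and $\pi_k$ greedily takes $O(|\Z_{k-1}||\bar\U|(n^2+n|\Z_k|))$ operations, which dominates the rest.
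\end{proof}

\subsection{Systems with Disturbances}

Consider $\dot x=Ax+Bu+B'v$, where $v(t)$ lies in a nonempty compact convex set $\mathcal{D}$. A strategy $\rho$ maps disturbances to inputs. It is \emph{non-anticipative} if, for every $t$, $v=v'$ a.e.\ on $[0,t]$ implies $\rho[v]=\rho[v']$ a.e.\ on $[0,t]$. The \emph{discriminating kernel} $\Disc(\K)$ consists of the states from which some non-anticipative strategy keeps the trajectory in $\K$ on $[0,1]$ against all measurable disturbances.

\begin{thm}\label{T:disc}
Suppose Assumptions~\ref{A:product} and~\ref{A:bounds} hold with input matrix $[B\ B']$ and input set $\U\times\mathcal{D}$. Then some $\W$ with $\Disc(\K^\eps)\subseteq\W\subseteq\Disc(\K)$ has a reconstruction of size at most \eqref{E:size}.
\end{thm}

\begin{proof}
Choose $\bar\U\subseteq\U$ and $\bar{\mathcal{D}}\subseteq\mathcal{D}$ of size $e^{O(L)}$ whose images approximate $B\U$ and $B'\mathcal{D}$ to within $q/2$. Carry out Sections~\ref{S:subinterval} and~\ref{S:tests} for the joint input, with the finite set $\bar\U\times\bar{\mathcal{D}}$ and fixed rounding rules. Replace Step~\ref{Step:rec} by
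\[
\W_{k-1}(z)\gets\T_{k-1}(z)\cap\bigcap_{a'\in\bar{\mathcal{D}}}\ \bigcup_{a\in\bar\U}\W_k\bigl(\pi_k(z,(a,a'))\bigr).
\]
The size bound is unaffected.

Let $x\in\Disc(\K^\eps)$, with strategy $\rho$. For each $\bar v\in\bar{\mathcal{D}}^N$, round $\rho[\bar v]$ to a word $\bar u$. As before, the path of $(\bar u,\bar v)$ has $x\in\T_k(z_k)$ for all $k$. By non-anticipation, $\bar u_k$ and $z_k$ depend only on $\bar v_1,\dots,\bar v_k$. Backward induction on $k$ therefore gives $x\in\W_k(z_k)$ for all $\bar v$. Hence $x\in\W$.

Conversely, let $x\in\W$. Given $v$, round its mean over the $k$th sub-interval to $\bar v_k$. Then choose $\bar u_k$ by a fixed rule so that $x\in\W_k(z_k)$, as the recursion permits. Apply $\bar u_k$ one sub-interval late, and apply a fixed $\bar u_0\in\U$ on the first. This defines a non-anticipative strategy $u=\rho[v]$.

The function $\int_0^tB(u-\bar u)$ is affine on each sub-interval and equals $qB(\bar u_0-\bar u_k)$ at $t_k$. Its norm is thus at most $2\kappa q$. Also $\lVert\int_0^tB'(v-\bar v)\rVert\le3\kappa q$. By \eqref{E:parts}, the true trajectory is within $5\kappa e^\kappa q\le\eta$ of the trajectory under $(\bar u,\bar v)$. On $[t_k,t_{k+1}]$ the latter is within $2\eta$ of $e^{t_kA}x+z_k\in\K^{3\eta}$. So the true trajectory stays in $\K$.
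\end{proof}

\section{Optimality of the Exponent}\label{S:lower}

We show that the kernel of a cascade can store an arbitrary table whose side is $\exp((d/2-o(1))\Lambda)$. Most such tables have no short reconstruction.

\subsection{Chains of Integrators}

Let $\U=[-1,1]^d$ and $J\ge0$. Consider the chains
\begin{equation}\label{E:chains}
\dot y_{l,-1}=u_l,\qquad\dot y_{l,j}=y_{l,j-1},\qquad 1\le l\le d,\quad0\le j\le J,
\end{equation}
started at zero. Let $I_l$ be the open interval $((l-1)/d,\,l/d)$. A \emph{profile} is a tuple $f=(f_1,\dots,f_d)$ of $C^1$ functions on $[0,1]$ such that $f_l'$ is $1$-Lipschitz and both $f_l$ and $f_l'$ vanish outside $I_l$. Under the input $u=f''$, all states of \eqref{E:chains} are $1$-Lipschitz and bounded by one. Moreover $y_{l,0}=f_l$, and for $0\le j<J$
\begin{equation}\label{E:moments}
y_{l,j+1}(1)=\mu_j(f_l):=\int_0^1\frac{(1-s)^j}{j!}f_l(s)\,ds .
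\end{equation}
For profiles $f^1,\dots,f^S$ we write $y^\alpha$ for the response to $(f^\alpha)''$.

\begin{lem}\label{L:profiles}
Let $J=\lfloor L/\log L\rfloor$. There are $S$ profiles, where $(d/2-o(1))\Lambda\le\log S=O(\Lambda)$, with the following property. For $\alpha\ne\alpha'$ there are $l$ and $j\ge0$ such that $|y^\alpha_{l,j}(1)-y^{\alpha'}_{l,j}(1)|\ge9d\eps$.
\end{lem}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Storing a Table in a Cascade}

A \emph{clock} is a pair of states with $\dot c=c_0$, $\dot c_0=0$, started at $(0,1)$. A \emph{label} is a group of $\lceil\log_2S\rceil$ constant states that holds a code in $\{0,1\}^{\lceil\log_2S\rceil}$ for an element of $\{1,\dots,S\}$.

Given any $S$ profiles, form the following cascade. The upper subsystem consists of the chains \eqref{E:chains}, a clock, a label and one spare constant state. The lower subsystem consists of a state $w$ with
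\[
\dot w=\frac1d\sum_ly_{l,-1},
\]
together with its own clock, label and spare constant state. Then $\norm{A}\le1$, $\rank B=d$ and $\rank\Delta=1$. Let $x_1^\theta\in\Sl_1$ and $x_2^\alpha\in\Sl_2$ be the initial states with labels $\theta$ and $\alpha$, clocks at $(0,1)$, and all other entries zero.

\begin{lem}\label{L:table}
For every $T\subseteq\{1,\dots,S\}^2$ there are compact contractible sets $\K_1,\K_2\subseteq\B(2)$ with these properties.
\begin{enumerate}
\item[i)] If $(\theta,\alpha)\in T$, then $(x_1^\theta,x_2^\alpha)\in\Viab(\K^\eps)$.
\item[ii)] If $(x_1^\theta,x_2^\alpha)\in\Viab(\K)$, then for each $t\in[0,1]$ there is $\alpha'$ such that $(\theta,\alpha')\in T$ and $|y^\alpha_{l,j}(t)-y^{\alpha'}_{l,j}(t)|\le4d\eps$ for all $l$ and all $j\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
Omit the spare states for the moment. Let $X^{\theta,\alpha}$ and $Y^\alpha$ be the upper and lower trajectories from $(x_1^\theta,x_2^\alpha)$ under $(f^\alpha)''$. They are $1$-Lipschitz and lie in $\B(1)$, and $Y^\alpha$ does not depend on $\theta$. Put
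\[
\mathcal{C}_1:=\bigcup_{(\theta,\alpha)\in T}X^{\theta,\alpha}([0,1])+\B(\eps),\qquad\mathcal{C}_2:=\bigcup_\alpha Y^\alpha([0,1])+\B(\eps).
\]
With the spare state as last coordinate, let $\K_i:=(\mathcal{C}_i\times[-1,1])\cup(\B(2)\times\{1\})$. This set is compact and deformation retracts onto $\B(2)\times\{1\}$. Property i) holds by construction.

For ii), take a trajectory from $(x_1^\theta,x_2^\alpha)$ that stays in $\K$. The spare states remain zero, so the other states stay in $\mathcal{C}_1\times\mathcal{C}_2$. At time $t$ the upper state is within $\eps$ of some $X^{\theta',\alpha'}(t')$ with $(\theta',\alpha')\in T$. The label forces $\theta'=\theta$, and the clock forces $|t-t'|\le\eps$. So the upper state is within $2\eps$ of $X^{\theta,\alpha'}(t)$, where $\alpha'$ may depend on $t$. Likewise the lower state is within $2\eps$ of $Y^\alpha(t)$.

The $l$th component of every profile vanishes outside $I_l$, and $w=\frac1d\sum_ly_{l,0}$ along the trajectory. It follows that
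\[
|y_{l,0}(t)-f_l^\alpha(t)|\le2\eps\quad(t\notin I_l),\qquad\Bigl|\sum_l\bigl(y_{l,0}(t)-f^\alpha_l(t)\bigr)\Bigr|\le2d\eps\quad(t\in[0,1]).
\]
The intervals $I_l$ are disjoint, so $|y_{l,0}-f_l^\alpha|\le(4d-2)\eps$ on all of $[0,1]$. Repeated integration gives $|y_{l,j}-y^\alpha_{l,j}|\le(4d-2)\eps$ for all $j\ge0$. Together with $|y_{l,j}(t)-y^{\alpha'}_{l,j}(t)|\le2\eps$, this proves ii).
\end{proof}

\begin{thm}[Matching Lower Bounds]\label{T:lower}
Fix $d\ge1$ and $\kappa=2$. The following hold for all sufficiently small $\eps$.
\begin{enumerate}
\item[i)] There is a cascade satisfying Assumptions~\ref{A:product} and~\ref{A:bounds}, with $\rank\Delta=1$, $n=O(\Lambda)$ and contractible constraints, for which every reconstruction of an $\eps$-approximation has size at least $\exp((d/2-o(1))\Lambda)$.
\item[ii)] Every deterministic procedure that accepts, rejects and accesses $\K$ as in Corollary~\ref{C:point} makes at least $\exp((d/2-o(1))\Lambda)$ queries on some instance with $n=O(L/\log L)$.
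\end{enumerate}
\end{thm}

\begin{proof}
Use the profiles of Lemma~\ref{L:profiles}.

i) The cascade of Lemma~\ref{L:table} has dimension $d(J+2)+2\lceil\log_2S\rceil+7=O(\Lambda)$. Apply property ii) at $t=1$, where the separation forces $\alpha'=\alpha$. Thus any $\eps$-approximation contains $(x_1^\theta,x_2^\alpha)$ exactly when $(\theta,\alpha)\in T$.

These $S^2$ points form an array that does not depend on $T$. A back-projection meets the array in a set of rows or a set of columns, which gives at most $2^{S+1}$ possibilities. In a list of length $s=\lfloor S/2\rfloor$, an operation can be chosen in at most $2s^2\le2^{S+1}$ ways. Shorter lists can be padded by repeating the last entry. So reconstructions of size at most $S/2$ cut out at most $2^{(S+2)S/2}$ subsets of the array. For $S>2$ this is less than the number $2^{S^2}$ of tables. Some $T$ therefore requires size greater than $S/2$.

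ii) Take only the chains and a clock, with their usual initial state $x$. Let $X^\alpha$ be the trajectory under $(f^\alpha)''$, and put
\[
\mathcal{O}:=\B(2)\cap\{c\le1-\eps\},\qquad\mathcal{O}_\alpha:=\mathcal{O}\cup\bigl(X^\alpha(1)+\B(3\eps)\bigr).
\]
The clock leaves $\mathcal{O}$, so $x$ must be rejected when $\K=\mathcal{O}$. The ball $X^\alpha(t)+\B(\eps)$ lies in $\mathcal{O}$ for $t\le1-2\eps$, and in $X^\alpha(1)+\B(3\eps)$ afterwards. So $x$ must be accepted when $\K=\mathcal{O}_\alpha$.

A query at $y$ distinguishes $\mathcal{O}_\alpha$ from $\mathcal{O}$ only if $\norm{y-X^\alpha(1)}\le4\eps$. The points $X^\alpha(1)$ are at least $9\eps$ apart, so this happens for at most one $\alpha$. The run on $\mathcal{O}$ must contain a distinguishing query for every $\alpha$. Hence it makes at least $S$ queries.
\end{proof}

Since $n$ is polylogarithmic in $1/\eps$ in both parts, the constant $d/2$ cannot be lowered even if an extra factor polynomial in $n$ is allowed.

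\section{Examples}\label{S:examples}

\subsection{A Cascade with an Empty Cross-Product}

Let $\dot x_1=u$, $\dot x_2=2x_1$, $|u|\le1$ and $\K=[-1,1]^2$. Then $\V(t)=[-1,1]$. One of the disturbances $v\equiv\pm1$ drives any $x_2$ out of $[-1,1]$, so $\Pc=\emptyset$. On the other hand, full braking brings $x_1$ to rest and changes $x_2$ by at most $x_1^2$. Theorem~\ref{T:main} therefore gives
\[
\W\supseteq\{x\mid|x_1|\le1-\eps,\ |x_2|+x_1^2\le1-\eps\}.
\]

\subsection{Cart with Many Inverted Pendulums}

The model in \cite[Section~5.1]{KO} is the case $m=2$ of
\[
\ddot\theta_i=\sum_{j=1}^ma_{ij}\theta_j+b_iu,\qquad i=1,\dots,m,
\]
with scalar $u$. Let each pair $(\theta_i,\dot\theta_i)$ be confined to a compact planar set of any shape. The input is shared and the coupling may be dense. Still, each $G_i$ has at most one nonzero row, so $d=1$. As long as the bound $\kappa$ holds uniformly in $m$, Theorem~\ref{T:main} gives a reconstruction from planar sets of size $m^4\exp((\frac12+o(1))\Lambda)$ in the original coordinates. A grid has on the order of $\eps^{-2m}$ nodes.

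\subsection{Comparison with Gridding and with \cite{KO}}

Apart from the factor $m^4$, the bound \eqref{E:size} is the size of a grid in dimension $(d/2+o(1))L/\log L$. It is an improvement when $n$ exceeds this number, and not when $n$ is fixed and $\eps\to0$. The term $o(1)$ is not uniform in $\kappa$, which accounts for the horizon and for stiffness. Size counts each subspace set once, whatever its dimension. In our construction, membership in such a set takes one affine map followed by an interval test or a test of a tightened constraint.

The cross-product $\Pc$ has size three and remains the cheaper choice when the margin $\omega$ of Proposition~\ref{P:one} is acceptable. We report no numerical experiments and claim no speed-up on the 4D and 6D systems of \cite{KO}.

\section{Conclusions and Future Work}

For LTI systems with bounded data, product constraints, and inputs and couplings of rank at most $d$, the finite-horizon viability kernel can be approximated from inside to any margin by unions and intersections of subspace sets. For two subsystems and fixed $\kappa\ge2$, the worst-case size is $\exp((d/2+o(1))\Lambda)$. Nesting is essential, since unions of cross-products can require $\exp(\Theta(\eps^{-1/2}))$ terms.

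Two questions remain. Our lower bound comes from the inputs, so for cascades with $1\le\rank B_1<\rank\Delta$ we only know that the best constant lies between $\frac12\rank B_1$ and $\frac12\rank\Delta$. It would also be useful to have bounds that are uniform in the ratio of time scales for two-time-scale systems.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{L:lattice}]
Let $(e_l)$ be an Auerbach basis of $E$ and write $g=\sum_lg_le_l$, so that $|g_l|\le\gamma$. Let $J$ be the least positive integer with $\gamma e^\kappa(\kappa t)^J/J!\le\delta$, and let $\sigma:=\delta/(dJ)$. For $c=(j,l)$ with $0\le j<J$ define
\[
\phi_c:=\sigma\kappa^{-j}F^je_l,\qquad\lambda_c(g):=\frac{\kappa^j}{\sigma}\int_0^t\frac{(t-s)^j}{j!}g_l(s)\,ds,\qquad M_c:=\Bigl\lceil\frac{\gamma\kappa^j}{j!\,\sigma}\Bigr\rceil .
\]
There are $D\le dJ$ indices. We have $\norm{\phi_c}\le\sigma$ and $|\lambda_c(g)|\le M_c$. The sum $\sum_c\lambda_c(g)\phi_c$ is $\I(g)$ with the exponential series cut off before the term of degree $J$. The remainder has norm at most
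\[
\gamma\sum_{j\ge J}\frac{(\kappa t)^j}{j!}\le\gamma e^\kappa\frac{(\kappa t)^J}{J!}\le\delta .
\]
This proves \eqref{E:lattice}.

The numbers $J$ and $M_c$ do not decrease as $t$ grows, so for the general bounds we may take $t=1$. Stirling's formula then gives $J=(1+o(1))\ell/\log\ell$. Hence $D=O(\ell)$, and $\log M_c=O(\ell)$ because $\kappa^j/j!\le e^\kappa$. For $j<J$ we have $\gamma\kappa^j/(j!\,\sigma)\ge e^{-\kappa}$; this is clear for $j=0$ and follows from the minimality of $J$ otherwise. So rounding up in $M_c$ costs a factor of at most $1+e^\kappa$. Using $j!\ge(j/e)^j$, with $0\log0=0$, we get
\[
\log(6M_c+1)\le\ell-j\log j+O(J).
\]
Summing over $c$ gives
\[
\log|Q|\le d\bigl(J\ell-\tfrac12J^2\log J+O(J^2)\bigr)=\bigl(\tfrac d2+o(1)\bigr)\ell^2/\log\ell .
\]
If $\kappa t\le e^{-h}$, then $J\le1+(\ell+O(1))/h$. Each of the at most $dJ$ indices contributes $O(\ell)$ to $\log|Q|$, which gives \eqref{E:short}.
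\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:profiles}]
Fix $l$ and write $I_l=(a,a')$. For $0\le j<J$ let $P_j(s):=(s-a)^{j+2}(a'-s)^{j+2}$. As in Rodrigues' formula, put
\[
\psi_j:=\frac{P_j^{(j)}}{J\,(j+2)!\,4^{j+2}}\ \text{ on }I_l,\qquad\psi_j:=0\ \text{ elsewhere}.
\]
Both $P_j^{(j)}$ and $P_j^{(j+1)}$ vanish at $a$ and $a'$, so $\psi_j$ is $C^1$. On a complex disc of radius one centered in $I_l$ we have $|P_j|\le4^{j+2}$. Cauchy's estimate then gives $|\psi_j''|\le1/J$ on $I_l$. Hence $\sum_jc_j\psi_j$ is an admissible $l$th component of a profile whenever all $c_j\in[0,1]$.

Integrating by parts $j$ times shows that $\mu_i(\psi_j)=0$ for $i<j$, and that
\[
r_j:=\mu_j(\psi_j)=\frac{\int_{I_l}P_j}{J\,(j+2)!\,4^{j+2}}\ge\frac{(2d)^{-1}(4d)^{-2j-4}}{J\,(j+2)!\,4^{j+2}} .
\]
The inequality comes from the middle half of $I_l$. Thus $-j\log j-O(J)\le\log r_j\le0$.

Let each $c_j$ range over the multiples of $9d\eps/r_j$ in $[0,1]$, independently for each $l$. There are at least $r_j/(9d\eps)$ and at most $1+1/\eps$ such multiples. Take two distinct choices, a component $l$ in which they differ, and the first index $j$ at which they differ in that component. Earlier terms agree, and later terms do not contribute to $\mu_j$. So the two values of $\mu_j$ differ by at least $9d\eps$, and \eqref{E:moments} gives the separation. Finally $\log S\le dJ\log(1+1/\eps)=O(\Lambda)$, and
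\[
\log S\ge d\sum_{j<J}\bigl(L-j\log j-O(J)\bigr)\ge d\bigl(JL-\tfrac12J^2\log J-O(J^2)\bigr)\ge\bigl(\tfrac d2-o(1)\bigr)\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:flat}]
i) We use the following result of \cite{KT}. The real functions on $[0,1]$ for which $|y|$, $|y'|$ and the Lipschitz constant of $y'$ are bounded by a fixed constant can be split into $\exp(O(\delta^{-1/2}))$ classes of diameter at most $\delta$ in the supremum norm.

For an upper trajectory $\xi^1$ that stays in $\K_1$, let $y(t)=\int_0^t\Delta\xi^1$. This function takes values in the range of $\Delta$, and $y$, $y'$ and $y''$ are bounded by $2\kappa^3$. Apply the result to its coordinates in an Auerbach basis. The upper trajectories split into $\exp(O(\eps^{-1/2}))$ classes, within each of which the functions $y$ differ by at most $\eps e^{-\kappa}$. For a class $\mathcal{Y}$ form
\[
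\{\xi^1(0)\mid\xi^1\in\mathcal{Y}\}\times\{x_2\mid\text{the lower trajectory from $x_2$ stays in $\K_2$ for every }\xi^1\in\mathcal{Y}\}.
\]
This set lies in $\Viab(\K)$. By \eqref{E:parts}, two members of $\mathcal{Y}$ give lower trajectories from the same $x_2$ that differ by at most $\eps$. So the set contains the initial state of every trajectory in $\K_1\times\K_2^\eps$ whose upper part is in $\mathcal{Y}$.

ii) Take $d=1$ and $J=0$. Divide $[0,1]$ into $k=\lfloor1/(12\sqrt\eps)\rfloor$ intervals of length $h=1/k$. On each interval $[a,a+h]$ consider the bump $(s-a)^2(a+h-s)^2/(2h^2)$. Its second derivative is bounded by one, and its height is $h^2/32>4\eps$. The sums of subsets of the bumps are $S=2^k$ profiles. Any two of them differ by more than $4\eps$ at some time.

Apply Lemma~\ref{L:table} with $T$ the diagonal. The resulting cascade has dimension $2k+9$. All the points $(x_1^\alpha,x_2^\alpha)$ lie in $\Viab(\K^\eps)$, and no point $(x_1^\theta,x_2^\alpha)$ with $\theta\ne\alpha$ lies in $\Viab(\K)$. A cross-product that contains two points of the first kind also contains one of the second. So at least $2^k$ cross-products are needed.
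\end{proof}

\end{document}
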